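# Read-Restricted Monotone CNF/DNF Identification by a Single Exchange

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domingo, Mishra, and Pitt proved that if a Boolean function has a monotone CNF in which no variable occurs more than a constant $k$ times, then its CNF and DNF can both be learned from membership queries in incremental polynomial time. We give a self-contained proof consisting of one short lemma and one loop. The lemma says that if the clauses and terms found so far disagree anywhere, then they disagree at a point obtained from a known term by exchanging one variable for at most $k$ others. The learner needs no dualization subroutine, no self-reduction, and no knowledge of $k$. The same lemma yields the accompanying results on equivalence testing and CNF-to-DNF conversion.

**Keywords:** monotone dualization, read-restricted formulas, membership queries, incremental polynomial time

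## 1. Introduction

Let $V$ be a set of $n \geq 1$ Boolean variables, and identify an assignment with the set $x \subseteq V$ of variables that it sets to 1. A Boolean function $f$ is *monotone* if $x \subseteq y$ implies $f(x) \leq f(y)$. Such a function has one reduced conjunctive normal form (CNF) and one reduced disjunctive normal form (DNF). Two problems ask for these forms.

*Identification:* Given only an oracle that answers a *membership query* $x$ with $f(x)$, list the reduced CNF and the reduced DNF of $f$.

*Conversion:* Given a monotone CNF for $f$, list the reduced DNF of $f$.

The lists can be exponentially long, so running time is measured against the output as well as the input. Both problems can be solved in quasipolynomial time in this sense (Bioch & Ibaraki, 1995; Fredman & Khachiyan, 1996). Kobayashi, Kurita, and Wasa (2026) recently showed that polynomial time is impossible in general under the Exponential Time Hypothesis.

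A CNF is *read-$k$* if each variable occurs in at most $k$ clauses. The main theorem of Domingo, Mishra, and Pitt (1999; see also Mishra & Pitt, 1997) states that, for each fixed $k$, **every function with a read-$k$ monotone CNF can be identified in incremental polynomial time**. We give a simpler proof of this theorem.

### *1.1. Motivation*

***Earlier proofs.*** The first proof of Domingo, Mishra, and Pitt has four stages. Conversion is solved by multiplying out the clauses in an order that keeps the intermediate formulas small. That algorithm is run against a clock to obtain an equivalence test. The test is applied to successive projections to build a counterexample bit by bit. Finally, the counterexamples drive a learning loop. Their second proof replaces the first two stages by a characterization of "blocking sets".

Later work improved the conversion stage. Eiter, Gottlob, and Makino (2003) list the terms in lexicographic order with delay $O(n^{k+2})$, by a method that also handles CNFs of bounded degeneracy. Other wider classes are treated by Khachiyan et al. (2007) and Mary (2024). These algorithms take the formula as input. To identify an unknown function, one still has to place them inside the reduction of Bioch and Ibaraki (1995), or restart them whenever a clause is discovered, as in Gunopulos et al. (2003).

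***Sources of the argument.*** Our learning loop, with its greedy walks up and down the cube, is the standard one (Gainanov, 1984; Valiant, 1984; Angluin, 1988; Bioch & Ibaraki, 1995). Seeking a counterexample near the points already found is the "maximum latency" idea of Makino and Ibaraki (1997).

Deleting one element of a solution and repairing the damage is a familiar move in enumeration (Lawler, Lenstra, & Rinnooy Kan, 1980; Schwikowski & Speckenmeyer, 2002; Cohen, Kimelfeld, & Sagiv, 2008; Khachiyan et al., 2008). It is used there to reach all minimal true sets of a given function. Lemma 2 below is a variant of that reachability argument, for which the closest statement we know is Lemma 3 of Kobayashi, Kurita, and Wasa (2020). Our repairs are also blocking sets in the sense of Domingo, Mishra, and Pitt, whose Lemma 6 likewise climbs from a counterexample until the DNF becomes true.

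***What is simplified.*** We repair a known term of the *target* using only the clauses of the *current hypothesis*. Neither the term nor the repair has to be minimal for that hypothesis, and one of the repaired sets is itself the counterexample that the learner needs. Everything that preceded the learning loop is thus replaced by a scan of an explicit list. There is no inner enumeration algorithm to analyze, and no need for a variable ordering, projections, a clock, or a characterization of blocking sets.

### *1.2. Overview*

Section 2 fixes notation and verifies the elementary facts that we use. Section 3 proves the main theorem. Section 4, which that proof does not need, recovers the results on equivalence and conversion. None of the proofs relies on a cited result.

## 2. Preliminaries

### *2.1. Boolean formulas*

***Clauses and terms.*** All functions and formulas are monotone. Clauses and terms are subsets of $V$. A CNF $C$ is a set of clauses, with $C(x) = 1$ iff $x$ meets every clause. A DNF $D$ is a set of terms, with $D(x) = 1$ iff $x$ contains some term. In particular, the empty CNF is the constant 1 and the empty DNF is the constant 0. We write $g \rightarrow h$ if $g(x) \leq h(x)$ for all $x$.

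***Minterms and maxterms.*** Call $x$ *true* if $f(x) = 1$ and *false* otherwise. A *minterm* of $f$ is a minimal true set, and a *maxterm* is the complement of a maximal false set. The minterms form the reduced DNF, $\mathrm{dnf}(f)$, and the maxterms form the reduced CNF, $\mathrm{cnf}(f)$.

*Observation 1.* Every DNF for $f$ includes all minterms of $f$, and every CNF for $f$ includes all maxterms. In particular, if $f$ has a read-$k$ CNF, then $\mathrm{cnf}(f)$ is read-$k$.

Indeed, a minterm contains some term of the DNF. That term is true, so the two are equal. Similarly, a maximal false set lies in the complement of some clause of the CNF. That complement is false, so the two are equal.

### *2.2. Complexity issues*

An algorithm runs in *incremental polynomial time* if, after $m$ outputs, it produces another or halts within time polynomial in $n$ and $m$. Its total time is then polynomial in $n$ and the length of the output. A bound on these waiting times that does not depend on $m$ is called a *delay*. Throughout, $k$ is fixed, and constants in $O(\cdot)$ may depend on it.

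### *2.3. Membership queries*

We use two greedy procedures, each making at most $n$ queries.

- For a true set $y$, find-term$(y)$ considers each variable of $y$ once, and deletes it if the set stays true. It returns the resulting set, *a minterm contained in $y$*.
- For a false set $y$, find-clause$(y)$ considers each variable outside $y$ once, and adds it if the set stays false. It returns the complement of the resulting set, *a maxterm disjoint from $y$*.

One pass suffices because, by monotonicity, a deletion or addition that fails once would also fail later.

## 3. The identification problem

### *3.1. Where to look for a counterexample*

The learner will hold a set $C$ of maxterms and a set $D$ of minterms. It makes progress by querying a point whose value they leave undetermined.

*Definition 1.* A *gap* of $(C, D)$ is a set $x$ with $C(x) = 1$ and $D(x) = 0$.

Trying all $2^n$ sets would find a gap, but the following ones are enough.

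*Definition 2.* An *exchange* of a term $t$ is a set obtained by deleting one variable $v$ from $t$ and then adding, from each clause of $C$ that contains $v$, one variable other than $v$. The *candidates* of $(C, D)$ are $V$ and the exchanges of the terms of $D$.

For example, let $C = (v_1 \vee v_2) \wedge (v_1 \vee v_3) \wedge (v_3 \vee v_4)$ and $t = \{v_1, v_3\}$. Deleting $v_1$ leads to the exchange $\{v_2, v_3\}$, and deleting $v_3$ leads to $\{v_1, v_4\}$.

**Lemma 2.** *Suppose that $D \rightarrow C$. Then*

1. *every exchange of a term of $D$ satisfies $C$, and*
2. *if $(C, D)$ has a gap, then some candidate is a gap.*

**Proof:** (1) The added variables meet the clauses that contain the deleted variable $v$. The other clauses meet $t \setminus \{v\}$, since $D(t) = 1$ and hence $C(t) = 1$.

(2) Let $x$ be a maximal gap. If $x = V$ we are done, so take $v \notin x$. The set $x \cup \{v\}$ satisfies $C$ and is not a gap, so it contains a term $t$ of $D$. Since $D(x) = 0$, we have $v \in t$. As $x$ meets every clause, we can form an exchange $y$ of $t$ that deletes $v$ and adds only variables of $x$. Then $y \subseteq x$, so $D(y) = 0$, while $C(y) = 1$ by (1). □

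### *3.2. The bounded degree case*

The algorithm queries a candidate that is a gap for as long as there is one. The read restriction is used only to count the candidates.

```
identify(f):
    C ← ∅;  D ← ∅
    while some candidate y of (C, D) is a gap
        if f(y) = 1
            then output find-term(y) and add it to D
            else output find-clause(y) and add it to C
```

**Theorem 3 (Domingo, Mishra, and Pitt).** *Let $f$ have a read-$k$ monotone CNF. Using membership queries alone, and without being given $k$, identify$(f)$ lists $\mathrm{cnf}(f)$ and $\mathrm{dnf}(f)$ without repetition in incremental polynomial time. It makes at most $n + 1$ queries per output.*

**Proof:** At all times $D \subseteq \mathrm{dnf}(f)$ and $C \subseteq \mathrm{cnf}(f)$, so $D \rightarrow f \rightarrow C$. Each output is new: a term contained in a gap is not in $D$, and a clause disjoint from a gap is not in $C$. Hence the loop ends. At that point Lemma 2 shows that there is no gap, so $C \rightarrow D$. Both formulas therefore represent $f$, and by Observation 1 both lists are complete.

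For the running time, note that $C$ is read-$k$, being a subset of $\mathrm{cnf}(f)$. Each term thus has at most $n \cdot n^k$ exchanges. After $m$ outputs there are at most $1 + mn^{k+1}$ candidates, each of which can be formed and tested against $C$ and $D$ in time $O((m+1)n)$ without queries. A gap is turned into an output with at most $n + 1$ queries. So the algorithm produces its next output, or halts, within time $O((m+1)^2 n^{k+2})$. □

The theorem also covers functions with a read-$k$ monotone DNF. Apply it to $x \mapsto 1 - f(V \setminus x)$, whose minterms are the maxterms of $f$ and vice versa.

## 4. The equivalence and conversion problems

### *4.1. The equivalence problem*

Lemma 2 immediately gives Theorem 7 of Domingo, Mishra, and Pitt, along with a witness.

**Corollary 4.** *Given a read-$k$ monotone CNF $C$ and a monotone DNF $D$, one can decide in polynomial time whether they are equivalent, and find a point where they differ if they are not.*

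**Proof:** If $C(t) = 0$ for some term $t$ of $D$, the formulas differ at $t$. Otherwise $D \rightarrow C$, and they differ exactly at the gaps. By Lemma 2 it suffices to test the at most $1 + |D|n^{k+1}$ candidates. □

### *4.2. The conversion problem*

Theorem 3 already solves conversion in incremental polynomial time, because the input CNF can answer the queries. Theorem 2 of Domingo, Mishra, and Pitt states the sharper total time $O(|\mathrm{dnf}(f)| \cdot n^{k+3})$. To recover it, note that when $C$ is given the exchanges of a term never change, so each term needs only one visit. This gives the usual delete-and-repair traversal credited in Section 1.1. We assume that $C$ has no empty clause, since otherwise there is nothing to output.

```
convert(C):
    D ← the list whose only entry is find-term(V)
    for each t in D, in order, including entries appended later
        output t
        for each exchange y of t
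            append find-term(y) to D unless it is already there
```

**Corollary 5.** *If $C$ is a read-$k$ monotone CNF for $f$, then convert$(C)$ lists $\mathrm{dnf}(f)$ with delay $O(n^{k+2})$, and hence in total time $O(|\mathrm{dnf}(f)| \cdot n^{k+2})$.*

**Proof:** The set $V$ is true, and by Lemma 2(1) so is every exchange of a minterm. Thus $D$ is always a list of distinct minterms, and the algorithm halts. When it does, every candidate contains a term of $D$, so by Lemma 2(2) there is no gap. Hence $D$ represents $f$, and $D = \mathrm{dnf}(f)$ by Observation 1.

Each output is followed by at most $n^{k+1}$ exchanges, so it suffices to handle each in time $O(n)$. To run find-term, keep for each clause the number of its variables in the current set. These counters are initialized in time $O(kn)$. A variable may be deleted iff each of its at most $k$ clauses has count at least 2, so each test and update takes time $O(k)$. Indexing $D$ by a binary trie makes a lookup or insertion cost $O(n)$. □

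This matches the delay of Eiter, Gottlob, and Makino (2003), although it does not give their lexicographic order.

## References

Angluin, D. (1988). Queries and concept learning. *Machine Learning*, *2*(4), 319–342.

Bioch, J., & Ibaraki, T. (1995). Complexity of identification and dualization of positive Boolean functions. *Information and Computation*, *123*(1), 50–63.

Cohen, S., Kimelfeld, B., & Sagiv, Y. (2008). Generating all maximal induced subgraphs for hereditary and connected-hereditary graph properties. *Journal of Computer and System Sciences*, *74*(7), 1147–1159.

Domingo, C., Mishra, N., & Pitt, L. (1999). Efficient read-restricted monotone CNF/DNF dualization by learning with membership queries. *Machine Learning*, *37*, 89–110.

Eiter, T., Gottlob, G., & Makino, K. (2003). New results on monotone dualization and generating hypergraph transversals. *SIAM Journal on Computing*, *32*(2), 514–537.

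Fredman, M., & Khachiyan, L. (1996). On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, *21*(3), 618–628.

Gainanov, D.N. (1984). On one criterion of optimality of an algorithm for evaluating monotonic Boolean functions. *USSR Computational Mathematics and Mathematical Physics*, *24*, 176–181.

Gunopulos, D., Khardon, R., Mannila, H., Saluja, S., Toivonen, H., & Sharma, R.S. (2003). Discovering all most specific sentences. *ACM Transactions on Database Systems*, *28*(2), 140–174.

Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., Gurvich, V., & Makino, K. (2008). Generating cut conjunctions in graphs and related problems. *Algorithmica*, *51*(3), 239–263.

Khachiyan, L., Boros, E., Elbassioni, K., & Gurvich, V. (2007). On the dualization of hypergraphs with bounded edge-intersections and other related classes of hypergraphs. *Theoretical Computer Science*, *382*(2), 139–150.

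Kobayashi, Y., Kurita, K., & Wasa, K. (2020). Efficient constant-factor approximate enumeration of minimal subsets for monotone properties with weight constraints. arXiv:2009.08830.

Kobayashi, Y., Kurita, K., & Wasa, K. (2026). An ETH-based quasipolynomial lower bound for Dualization. arXiv:2610.11473.

Lawler, E., Lenstra, J., & Rinnooy Kan, A. (1980). Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing*, *9*(3), 558–565.

Makino, K., & Ibaraki, T. (1997). The maximum latency and identification of positive Boolean functions. *SIAM Journal on Computing*, *26*, 1363–1383.

Mary, A. (2024). Enumeration of minimal transversals of hypergraphs of bounded VC-dimension. arXiv:2407.00694.

Mishra, N., & Pitt, L. (1997). Generating all maximal independent sets of bounded-degree hypergraphs. *Proceedings of the Tenth Annual Conference on Computational Learning Theory* (pp. 211–217).

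Schwikowski, B., & Speckenmeyer, E. (2002). On enumerating all minimal solutions of feedback problems. *Discrete Applied Mathematics*, *117*, 253–265.

Valiant, L. (1984). A theory of the learnable. *Communications of the ACM*, *27*(11), 1134–1142.
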